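# Updating the Buffer Sizing Rule for BBR: Tight Bounds in a Fluid Model with Equal RTTs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spang, Arslan and McKeown showed that $n$ almost fair BBR flows keep a link busy with a buffer of order $\mathrm{BDP}/\sqrt n$, and asked whether $O(\mathrm{BDP}/n)$ is enough. We answer this question in a fluid model of BBRv1's bandwidth probing, with equal round-trip times and gain cycles whose random phases are drawn once.

Suppose the base rates sum to the link capacity, lie within a factor $1+\varepsilon\le2$ of the fair share, and are chosen optimally given the timing of the cycles. For worst-case start times, the expected buffer needed to avoid both loss and idleness is $\Theta(\mathrm{BDP}\cdot\min\{1/\sqrt n,\,1/(n\varepsilon)\})$. For uniformly random start times and $n\varepsilon^2\ge2$, it is $\Theta(\mathrm{BDP}\cdot\ln^2(n\varepsilon^2)/(n^2\varepsilon^3))$. The square root of $n$ rule is therefore tight for equal rates, but any fixed allowance for unfairness beats it by a polynomial factor.

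We also show that BBR's max filter finds a cancelling allocation by itself. In a bufferless model where all estimates are updated together once per cycle, the fluctuation caused by probing has long-run root mean square $O(\mathrm{BDP}/n)$. This last result holds for all start times, and it neither assumes nor guarantees fairness.

## 1 Introduction

A router buffer absorbs the fluctuations of the flows that share a link. When $n$ flows fluctuate independently, their sum varies by about $1/\sqrt n$ of its mean. This is the reasoning behind the rule that a buffer should hold $\mathrm{BDP}/\sqrt n$, where BDP is the bandwidth-delay product [2].

Spang, Arslan and McKeown [1] extended the rule to BBR (v1) [3]. A BBR flow repeats a cycle of eight round-trip times (RTTs). It *probes* at $5/4$ of its base rate for one RTT, *drains* at $3/4$ for one, and *cruises* at the base rate for six. Each flow enters the cycle at a random phase. If all rates are within a factor $\Delta$ of the fair share, a concentration inequality gives a buffer of $O(\Delta\cdot\mathrm{BDP}/\sqrt n)$. The queues measured in [1] were more concentrated than this, and its authors left open whether $O(\mathrm{BDP}/n)$ is the right rule [1, Section 4.4].

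Their argument treats the rates as independent of the phases. But a BBR flow learns its rate from what the link delivers during its own probe, so the rates come to depend on the phases. A flow that probes at a crowded moment can take slightly less, and a flow that probes at a quiet moment slightly more. We determine how much buffer this can save in two cases. Write $\varepsilon=\Delta-1$ and let $0\le\varepsilon\le1$.

**Case 1: When start times are chosen by an adversary.** The best possible buffer is of order $\mathrm{BDP}\cdot\min\{1/\sqrt n,1/(n\varepsilon)\}$. The $\mathrm{BDP}/n$ rule fails for equal rates, and is exactly the right order for every fixed $\varepsilon>0$.

**Case 2: When start times are uniformly random.** Once $\varepsilon$ is above order $1/\sqrt n$, the best possible buffer falls like $\varepsilon^{-3}$, up to a logarithmic factor that we also determine. It reaches $\mathrm{BDP}/n$ when $\varepsilon$ is of order $(\ln^2n/n)^{1/3}$.

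Section 2 gives the model, which has fluid traffic, a common RTT and fixed phases. Sections 3 and 4 treat the two cases, allowing the rates to be chosen with knowledge of the timing. Section 5 lets BBR choose the rates, using a cycle-by-cycle model of its bandwidth estimator. Sections 6 to 8 give recommendations, related work and conclusions. The paper is theoretical and reports no experiments.

**Contributions.** In this model we prove:

1. Matching upper and lower bounds on buffer size as a function of fairness, for worst-case start times (Theorem 4).
2. Matching bounds, including the logarithm, for random start times (Theorem 5).
3. A global bound showing that the max filter reduces the probing fluctuation to $O(\mathrm{BDP}/n)$ on average over time, with no fairness hypothesis (Theorem 6).

| Buffer size, in BDPs | Assumptions | Citation |
|---|---|---|
| $1/4$ | One flow | [1] |
| $O(\Delta/\sqrt n)$ | Almost fair rates, independent of the phases | [1] |
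| $\Theta(\min\{1/\sqrt n,\ 1/(n\varepsilon)\})$ | Best almost fair rates, worst-case start times, in expectation | **Theorem 4** |
| $\Theta(\ln^2(n\varepsilon^2)/(n^2\varepsilon^3))$ | Best almost fair rates, random start times, $n\varepsilon^2\ge2$, in expectation | **Theorem 5** |
| $O(1/n)$ | Shares found by the max filter, any start times, long-run root mean square | **Theorem 6** |

*Table 1: Buffer needed to absorb BBR's gain cycles. New results are in bold, and $0\le\varepsilon\le1$.*

## 2 Technical Preliminaries

### 2.1 Flows, shares and swing

We measure time in RTTs and rates in units of the link capacity, so buffer sizes are in BDPs. Periodic functions live on the circle $\mathbb T=\mathbb R/8\mathbb Z$, and $\|f\|^2=\int_{\mathbb T}f^2$. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

**Definition (flows).** Let $g$ equal $5/4$ on $[0,1)$, $3/4$ on $[1,2)$ and $1$ on $[2,8)$. Flow $i$ has a base rate $r_i>0$ and sends at rate $r_i\,g(t-\theta_i)$, where $\theta_i=u_i+\phi_i$. The *offset* $u_i\in[0,1)$ is its start time modulo one RTT. The *phases* $\phi_i$ are uniform on $\mathbb Z_8$, and independent of each other and of the offsets.

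Uniform phases are also the model used in [1, Appendix B].

Let $S=\sum_ir_i$, and call $p_i=r_i/S$ the *share* of flow $i$. The total share of the flows probing at time $t$ is
$$U_p(t)=\sum_ip_i\,\mathbf 1\{t-\theta_i\in[0,1)\}.$$
Each flow probes at exactly one of the times $t,t+1,\dots,t+7$. Hence $\sum_{j\in\mathbb Z_8}U_p(t+j)=1$ and $\int_{\mathbb T}U_p=1$. The aggregate sending rate is $S\,x(t)$, where
$$x(t)=1+\tfrac14y(t),\qquad y(t)=U_p(t)-U_p(t-1).$$
Note that $|y|\le1$ and $\int_{\mathbb T}y=0$.

**Definition (swing).** Let $Q_p(t)=\frac14\int_{t-1}^tU_p$. The *swing* of $p$ is $\sigma(p)=\max Q_p-\min Q_p$. Its *imbalance* is $\eta(p)=\|U_p-\frac18\|$.

Each flow adds to $Q_p$ a triangular pulse of height $p_i/4$ and width two. A single flow has swing $1/4$, which is the single-flow rule of [1].

**Lemma 1.** *If $S=1$, then a buffer of size $B$ can run forever without loss or idleness, from a suitable initial queue, if and only if $B\ge\sigma(p)$. Moreover,*
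$$\sigma(p)\le\|y\|/\sqrt8\le\eta(p)/\sqrt2 .$$
*For equal shares and any offsets, $\mathbb E\,\sigma^2\le1/n$.*

*Proof.* Without loss or idleness, the queue has derivative $y/4=Q_p'$. It is therefore $Q_p$ plus a constant, and it must stay in $[0,B]$. This proves the first claim.

The range of a periodic function is at most half its total variation, so $\sigma\le\frac18\int_{\mathbb T}|y|\le\|y\|/\sqrt8$. The triangle inequality gives $\|y\|\le2\eta$.

With equal shares, $U_p(t)$ is the average of $n$ independent Bernoulli$(1/8)$ variables. Hence $\mathbb E\,\eta^2=7/(8n)$. ∎

**Definition (best almost fair buffer).** Shares are *$\Delta$-almost fair* if $1/(\Delta n)\le p_i\le\Delta/n$ for all $i$. Let $B^*_\Delta$ be the minimum of $\sigma(p)$ over these shares.

This is the fairness notion of [1], applied to base rates as in their BBR proof. It implies $|np_i-1|\le\varepsilon$. The minimum is taken after $\theta_1,\dots,\theta_n$ are drawn. A lower bound on $B^*_\Delta$ therefore applies to every method of choosing fixed, almost fair base rates, even a centralized one.

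### 2.2 Settings outside the model

We do not model packet bursts, flow arrivals, BBR's cap on data in flight, or early exit from the drain round. We also leave out the ProbeRTT state, after which BBR draws a new phase.

The common RTT, which [1] also assumes, is essential for our upper bounds. Suppose the RTTs are at least $1$ and have pairwise irrational ratios. Then the pulse trains of different flows are uncorrelated over time. The variance of their sum is $\Omega(\sum_ip_i^2)=\Omega(1/n)$ for every choice of fixed shares.

## 3 Sizing buffers for worst-case start times

### 3.1 Slightly unequal rates cancel the gain cycles

Sort the flows by offset, and think of the eight phases as bins. If every prefix of the sorted list puts nearly the same total rate in each bin, then $U_p$ is nearly constant. With equal rates, the differences between bins perform a random walk and grow to order $\sqrt n$. Giving a slightly higher rate to each flow that lands in a light bin keeps the differences at order $1/\varepsilon$.

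**Lemma 2.** *Fix any offsets and $0<\varepsilon\le1$. There are $(1+\varepsilon)$-almost fair shares $w$, depending on the phases, such that*
$$\mathbb E\cosh\!\big(n\varepsilon\,\eta(w)/288\big)\le2 .$$
*In particular, $\mathbb E\,\eta(w)^2\le2\,(288/(n\varepsilon))^2$.*

*Proof.* See Appendix A. The argument uses an exponential potential, as in the analysis of balanced allocations [7, 8]. ∎

### 3.2 Cancellation must happen locally

A flow changes the slope of $Q_p$ only at times congruent to its offset modulo $1$. A surplus of probes in one range of offsets therefore cannot be cancelled by flows with other offsets. Both of our lower bounds rest on this fact.

Let $\chi_i=1$ if $\phi_i\in\{0,6\}$, let $\chi_i=-2$ if $\phi_i=7$, and let $\chi_i=0$ otherwise.

**Lemma 3.** *Let $h>0$ and $[s-h,s+h]\subseteq[0,1]$, and put $\ell_i=(1-|u_i-s|/h)_+$. Then for all shares $p$,*
$$\sigma(p)\ge\frac h8\Big|\sum_ip_i\chi_i\ell_i\Big| .$$

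*Proof.* Flow $i$ changes the slope of $Q_p$ by $p_i/4$, $-p_i/2$ and $p_i/4$ at times $\theta_i$, $\theta_i+1$ and $\theta_i+2$. Within $[0,1)$, its only contribution is a change of $p_i\chi_i/4$ at $u_i$. Hence
$$Q_p(s+h)-2Q_p(s)+Q_p(s-h)=\frac h4\sum_ip_i\chi_i\ell_i .$$
The left side has absolute value at most $2\sigma(p)$. ∎

### 3.3 Buffer size required for a given fairness

**Theorem 4.** *Let $n\ge1$, $0\le\varepsilon\le1$ and $\Delta=1+\varepsilon$. Put $R=\min\{1/\sqrt n,\,1/(n\varepsilon)\}$, with $R=1/\sqrt n$ when $\varepsilon=0$.*

1. *For all offsets, $\mathbb E\,B^*_\Delta\le288R$. If $\varepsilon>0$ and $0<\delta<1$, then $B^*_\Delta\le204\ln(4/\delta)/(n\varepsilon)$ with probability at least $1-\delta$.*
2. *There are offsets for which $\mathbb E\,B^*_\Delta\ge R/272$.*

*Proof.* Equal shares give $\mathbb E\,B^*_\Delta\le1/\sqrt n$ by Lemma 1. Lemmas 1 and 2 give $\mathbb E\,B^*_\Delta\le288/(n\varepsilon)$. The tail bound follows from Markov's inequality, using $\cosh z\ge e^z/2$ and $288/\sqrt2<204$.

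For the second part, give $m$ flows offset $1/2$ and the others offset $0$. Let $Z=\sum_{i\le m}\chi_i$. Lemma 3 with $s=h=1/2$ gives
$$B^*_\Delta\ge\frac1{16n}\Big(|Z|-\varepsilon\sum_{i\le m}|\chi_i|\Big).$$
We have $\mathbb E\chi_i=0$, $\mathbb E|\chi_i|=\frac12$, $\mathbb E\chi_i^2=\frac34$ and $\mathbb E\chi_i^4=\frac94$. Thus $\mathbb EZ^2=\frac34m$ and $\mathbb EZ^4\le\frac94m^2$. By Hölder's inequality,
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge\sqrt{3m}/4 .$$

If $\varepsilon\le1/2$, take $m=\min\{n,\lfloor1/(4\varepsilon^2)\rfloor\}$, with $m=n$ when $\varepsilon=0$. Then $\varepsilon m/2\le\sqrt m/4$ and $m\ge\min\{n,1/(8\varepsilon^2)\}$. So $\mathbb E\,B^*_\Delta\ge\sqrt m/(96n)\ge R/272$.

If $\varepsilon>1/2$, take $m=1$ and apply Lemma 3 directly. It gives $B^*_\Delta\ge|\chi_1|/(16\Delta n)$, so $\mathbb E\,B^*_\Delta\ge1/(64n)\ge R/128$. ∎

When $\varepsilon=0$, the example consists of equal flows whose rounds are aligned. Random phases and almost fairness alone therefore cannot improve on the order $\mathrm{BDP}/\sqrt n$ proved in [1].

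The bound in [1] grows with $\Delta$, while ours shrinks. Their bound must tolerate unfairness that is unrelated to the phases, and ours uses unfairness that is matched to them. The example with $m=1$ works for every $\Delta$, so $\mathrm{BDP}/n$ is the exact worst-case order for every fixed $\Delta>1$, with constants depending on $\Delta$.

## 4 Sizing buffers for random start times

The adversary in Theorem 4 isolates a small group of flows in time. With random start times, flows have close neighbors, and an imbalance can be corrected before much of it accumulates in the queue.

**Theorem 5.** *Let the offsets be independent and uniform on $[0,1)$. Let $n\ge1$, $0\le\varepsilon\le1$, $\Delta=1+\varepsilon$ and $\nu=\max\{2,n\varepsilon^2\}$. Then*
$$\mathbb E\,B^*_\Delta=\Theta\!\left(\frac{\ln^2\nu}{\sqrt n\;\nu^{3/2}}\right).$$
*This is $\Theta(1/\sqrt n)$ when $n\varepsilon^2\le2$, and $\Theta(\ln^2(n\varepsilon^2)/(n^2\varepsilon^3))$ otherwise.*

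*Proof.* See Appendix B. ∎

To see where the expression comes from, cut the cycle into cells of length $h$. In the worst cell, the number of probes differs from its mean by a fraction of about $\sqrt{\ln(1/h)/(nh)}$. Almost fair rates can correct this when it is below $\varepsilon$, that is, when $h$ is at least about $\ln\nu/\nu$. At that scale a rate error of order $\varepsilon h$ lasts for time $h$, and builds a queue of order $\varepsilon h^2$.

The theorem locates the $\mathrm{BDP}/n$ rule precisely: $\mathbb E\,B^*_\Delta=O(1/n)$ if and only if $\varepsilon=\Omega((\ln^2n/n)^{1/3})$. For fixed $\varepsilon\in(0,1]$, the buffer has order $\mathrm{BDP}\cdot\ln^2n/n^2$. For large $n$, the whole aggregate then swings by much less than any one of its flows.

## 5 BBR's max filter achieves a BDP/n rule

So far the rates have been chosen with knowledge of all the probe times. BBR instead sets each base rate to the largest delivery rate that the flow has recently measured, where each measurement is an average over about one RTT.

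### 5.1 A model of the estimator

We take a link with no buffer, which drops excess traffic from all flows in proportion. The fraction of traffic delivered at time $t$ is
$$a(t)=\min\{1,\ 1/(S\,x(t))\}.$$

**Assumption (cycle-by-cycle updates).** Base rates are held fixed over a cycle. Then every flow replaces $r_i$ by $r_im_i$, where
$$m_i=\max_{s\in\mathbb T}\int_s^{s+1}g(t-\theta_i)\,a(t)\,dt. \tag{1}$$

Scherrer et al. [5] also update the estimate once per cycle. Our model further makes the updates simultaneous and evaluates each cycle as a periodic pattern. Deployed BBR updates asynchronously and remembers ten RTTs.

We write $S_k$, $p^k$ and $y_k$ for the values in cycle $k$. Appendix D shows that, from any positive rates, $S_k$ enters $[1,\frac54]$ after finitely many cycles and stays there. We start the clock once it has done so.

### 5.2 The filter cancels the fluctuation

**Theorem 6.** *Fix any offsets and let the rates follow (1). Suppose $1\le S_0\le\frac54$, and every initial share is at least $1/(\Delta_0n)$. Then for every $T\ge1$,*
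$$\mathbb E\,\frac1T\sum_{k<T}\sigma(p^k)^2\;\le\;\mathbb E\,\frac1{8T}\sum_{k<T}\|y_k\|^2\;=\;O\!\left(\frac1{n^2}+\frac{1+\ln\Delta_0}T\right). \tag{2}$$
*The same bound holds for the expected average of $\frac54-S_k$, and for the expected fraction of time at which the link is not fully utilized.*

*If all initial rates equal $5/(4n)$, the right side of (2) improves to $O\big(1/n^2+1/(n\sqrt T)\big)$.*

*Proof.* See Appendix D. ∎

Once $T\ge n^2(1+\ln\Delta_0)$, Markov's inequality shows that a cycle chosen at random from the first $T$ has swing $O(\mathrm{BDP}/(n\sqrt\delta))$ with probability at least $1-\delta$.

The theorem describes two effects of the filter. First, the flows overload the link by a quarter, as is known from [4, 5]. Second, the shares reorganize so that the gain cycles cancel. By Lemma 1, the shares of a typical cycle, scaled to total rate $1$, would need only an $O(\mathrm{BDP}/n)$ buffer to run with no loss or idleness.

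### 5.3 Why the filter works

A large probing share raises the load at exactly the time when those flows take their measurements. Any fluctuation therefore lowers the sum of the new estimates. The next lemma quantifies this, including the cases in which a flow gets its best measurement while cruising.

**Lemma 7.** *Let $v$ be a probability vector indexed by $\mathbb Z_8$. Put $y_l=v_l-v_{l-1}$, $x_l=1+y_l/4$ and $N=\sum_ly_l^2$. Then*
$$\sum_lv_l\max_{j\in\mathbb Z_8}\frac{g(j)}{x_{l+j}}\le\frac54\Big(1-\frac N{64}\Big).$$

*Proof.* See Appendix C. ∎

The balanced shares $w$ of Lemma 2 sample the cycle almost evenly, so an average weighted by $w$ largely escapes this penalty. Since (1) is a multiplicative update, the difference reduces a potential based on the relative entropy between $w$ and the current shares. The potential is nonnegative, so large fluctuations cannot persist. The flows never compute $w$, which is used only in the proof.

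## 6 Recommendations

**For experimenters.** Record each flow's probe time together with its rate. Two populations with the same fairness parameter $\Delta$ can have buffer requirements of different orders, depending on how the rates are matched to the probe times. Our constants are far from optimal, so the theorems are scaling laws and should not be used as numerical buffer sizes.

**For congestion control designers.** With random periodic probes and equal RTTs, an algorithm that forces rates to agree within a relative error of $O(1/\sqrt n)$ is held to the square root of $n$ rule. A slightly larger tolerance removes this obstacle. Redrawing all the phases independently discards the match between rates and probe times, so the benefit requires phases that persist.

## 7 Related Work

The square root of $n$ rule is due to Appenzeller, Keslassy and McKeown [2]. Its extension to BBR, almost fairness, and the $\mathrm{BDP}/n$ question are from [1], which is the closest earlier work. Zailer and Keslassy [6] obtain queues far below the square root rule by phase-locking transmissions. We leave the timing random and vary only the rates.

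Hock, Bless and Zitterbart [4] showed that competing BBR flows overestimate the available bandwidth. Scherrer et al. [5] found a stable, fair shallow-buffer equilibrium in a reduced fluid model, with each estimate equal to $5/(4n+1)$ of capacity. That equilibrium does not depend on the probe times. Theorem 6 keeps track of how all $n$ probes overlap, and bounds the fluctuation that remains.

Theorems 4 and 5 are related to work on making random samples more regular. Dwivedi et al. [8] lower the discrepancy of a sample by online thinning, and remark that slightly unequal weights can replace thinning. Bilyk and Steinerberger [9] delete a few points. Smirnov and Vershynin [10] move a few points, and prove a lower bound from binomial deviations in short intervals. The scale $1/(n\varepsilon)$ has a counterpart in these results, and Lemma 2 adapts the potential method of [7, 8]. Here the offsets may be adversarial, the objective is the range of an integrated discrepancy, and the lower bounds must exclude cancellation between different rounds of the cycle. Matching moments within cells, which we use in Theorem 5, is a classical device in quadrature.

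Relative entropy is the standard potential for multiplicative weights [11] and for replicator dynamics in stable games [12]. What we add is the estimate that makes it work for BBR's max filter, whose step size is fixed and whose measurements are capped by the sending rate.

## 8 Conclusion

In a fluid model with equal RTTs and fixed random phases, the answer to the $\mathrm{BDP}/n$ question depends on how the rates relate to the phases. Equal rates need a buffer of order $\mathrm{BDP}/\sqrt n$. With a fixed allowance $\Delta\in(1,2]$, the best rates need order $\mathrm{BDP}/n$ for worst-case start times, and order $\mathrm{BDP}\cdot\ln^2n/n^2$ for random ones. In the cycle-by-cycle model, the max filter reaches $O(\mathrm{BDP}/n)$ without coordination.

Several questions remain. Theorem 6 bounds an average over cycles, and we have not shown convergence from one cycle to the next. Its guarantee takes order $n^2$ cycles to reach $\mathrm{BDP}/n$, which for large $n$ is much longer than deployed BBR keeps a phase. We also do not know whether the filter reaches the smaller buffers of Theorem 5, or how it behaves with asynchronous updates.

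## Appendix A: Proof of Lemma 2

Number the flows so that $u_1\le\dots\le u_n$. We assign weights $\omega_i$ in this order. Let $D_m\in\mathbb R^8$ have coordinates
$$D_m(j)=\sum_{i\le m}\omega_i\big(\mathbf 1\{\phi_i=j\}-\tfrac18\big).$$
Set $\omega_{m+1}=1+\varepsilon$ if $D_m(\phi_{m+1})<0$, and $\omega_{m+1}=1$ otherwise. The total weight $W$ lies in $[n,(1+\varepsilon)n]$, so the shares $w_i=\omega_i/W$ are $(1+\varepsilon)$-almost fair.

Write $|\cdot|$ for the Euclidean norm. Let $\kappa=\varepsilon/96$ and $\xi=D_{m+1}-D_m$, so $|\xi|\le2$. The coordinates of $D_m$ sum to zero. Conditional on the first $m$ phases, therefore,
$$\mathbb E\langle D_m,\xi\rangle=-\frac\varepsilon{16}\sum_j|D_m(j)|\le-6\kappa|D_m| .$$

Let $V(D)=\cosh(\kappa|D|)$. Its gradient is $\kappa\sinh(\kappa|D|)\,D/|D|$, or $0$ at the origin, and its Hessian has norm at most $\kappa^2V(D)$. By Taylor's theorem and $\sinh z\ge\cosh z-1$ for $z\ge0$, the conditional expectation of $V(D_{m+1})$ is at most
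$$V(D_m)-6\kappa^2\big(V(D_m)-1\big)+2\kappa^2e^{2\kappa}V(D_m)\le(1-3\kappa^2)V(D_m)+6\kappa^2 .$$
Since $V(D_0)=1$, induction gives $\mathbb E\,V(D_m)\le2$ for every $m$.

For $u\in[0,1)$, let $m(u)$ be the number of offsets that are at most $u$. It does not depend on the phases. The flows probing at time $j+u$ are those with phase $j$ and offset at most $u$, and those with phase $j-1$ and offset above $u$. So
$$W\big(U_w(j+u)-\tfrac18\big)=D_{m(u)}(j)-D_{m(u)}(j-1)+D_n(j-1).$$
As a vector in $j$, the right side has norm at most $2|D_{m(u)}|+|D_n|$. Using $W\ge n$ and convexity of the square,
$$\Big(\frac{n\,\eta(w)}3\Big)^2\le\int_0^1\Big(\tfrac23|D_{m(u)}|^2+\tfrac13|D_n|^2\Big)du .$$
The function $z\mapsto\cosh(\kappa\sqrt z)$ is increasing and convex on $z\ge0$, because its power series has nonnegative coefficients. Jensen's inequality now gives $\mathbb E\cosh(\kappa n\eta(w)/3)\le2$, which is the first claim. The second follows from $\cosh z\ge1+z^2/2$. ∎

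## Appendix B: Proof of Theorem 5

The points $\theta_i$ are independent and uniform on $\mathbb T$. Let $\nu_0$ be a sufficiently large absolute constant. We first assume $\nu=n\varepsilon^2\ge\nu_0$. The claimed order is then $\varepsilon(\ln\nu/\nu)^2$.

### B.1 Upper bound

Cut $\mathbb T$ into $8J$ cells of length $h=1/J$, where $J=\lfloor c\nu/\ln\nu\rfloor$ and $c$ is a small absolute constant. Let $\mu=nh/8$ and $\gamma=\varepsilon/54$. Map a cell affinely onto $[-1,1]$, and let $z_i$ be the images of the points in it. Call the cell *good* if
$$\Big|\frac{\#\{i:z_i\le z\}}\mu-\frac{z+1}2\Big|\le\gamma\quad\text{for all }z\in[-1,1]. \tag{3}$$

By a Chernoff bound, the number $K$ of points in the cell satisfies $|K-\mu|\le\gamma\mu/2$, except with probability $2e^{-\gamma^2\mu/12}$. The Dvoretzky–Kiefer–Wolfowitz inequality [13] says that the empirical distribution function of $K$ independent samples is uniformly within $t$ of the true one, except with probability $2e^{-2Kt^2}$. Apply it conditionally on $K\in[\mu/2,2\mu]$, with $t=\gamma/4$. Together the two bounds show that (3) fails with probability at most $4e^{-\gamma^2\mu/16}$.

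Since $\gamma^2\mu/16=\nu/(128\cdot54^2J)$, we can fix $c$ so that all cells are good except with probability $\nu^{-4}$.

Suppose all cells are good. In a given cell, let $A_d=\mu^{-1}\sum z_i^d$. Integration by parts and (3) give
$$|A_0-1|\le\gamma,\qquad|A_1|\le3\gamma,\qquad|A_2-\tfrac13|\le3\gamma .$$
Solve
$$\begin{pmatrix}A_0&A_1\\A_1&A_2\end{pmatrix}\begin{pmatrix}\alpha\\\beta\end{pmatrix}=\begin{pmatrix}1-A_0\\-A_1\end{pmatrix}.$$
The smallest eigenvalue of the matrix is at least $\frac13-6\gamma\ge\frac16$. Hence $|\alpha|+|\beta|\le6\sqrt{20}\,\gamma\le\varepsilon/2$.

Give the flows in this cell the shares $p_i=(1+\alpha+\beta z_i)/n$. Every cell then has total share $h/8$, with its center of mass at the midpoint. The shares sum to $1$, and they are $\Delta$-almost fair because $1-\varepsilon/2\ge1/\Delta$.

Let $F(t)=\sum_{\theta_i\le t}p_i-t/8$ on $[0,8)$, extended periodically. Almost surely, no $\theta_i$ is a cell endpoint. The two moment conditions say that $F$ vanishes at the endpoints and has integral zero over each cell. By (3),
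$$|F|\le\frac h8\Big(\gamma+\frac\varepsilon2(1+\gamma)\Big)\le\frac{\varepsilon h}8 .$$
So $G(t)=\int_0^tF$ is periodic, vanishes at the cell endpoints, and satisfies $|G|\le\varepsilon h^2/16$. Since $U_p(t)=\frac18+F(t)-F(t-1)$,
$$Q_p(t)=\tfrac1{32}+\tfrac14\big(G(t)-2G(t-1)+G(t-2)\big).$$
Thus $\sigma(p)\le\varepsilon h^2/8$.

If some cell is not good, use equal shares. By Lemma 1 and Cauchy–Schwarz,
$$\mathbb E\,B^*_\Delta\le\frac\varepsilon{8J^2}+\frac1{\sqrt n\,\nu^2}=O\big(\varepsilon(\ln\nu/\nu)^2\big).$$

### B.2 Lower bound

Now cut the offset range $[0,1)$ into $J=\lceil18\nu/\ln\nu\rceil$ equal cells, and let $M=n/J$. For large $\nu_0$,
$$\frac{\ln\nu}{19}\le\varepsilon^2M\le\frac{\ln\nu}{18}.$$
For a given cell, take $\ell_i$ from Lemma 3, with $s$ the midpoint and $h=1/(2J)$. Put $\Lambda=\sum_i\ell_i$. Call the cell *typical* if it contains at most $2M$ offsets and $\Lambda\ge M/4$.

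The number of offsets in the cell has mean $M$ and variance at most $M$. The sum $\Lambda$ has mean $M/2$ and variance at most $M/2$. By Chebyshev's inequality, the cell fails to be typical with probability at most $9/M\le1/4$. So with probability at least $1/2$, at least half the cells are typical. Condition on such offsets.

Let $\psi_i=\chi_i/\Delta$ if $\chi_i\ge0$, and $\psi_i=\Delta\chi_i$ otherwise. All $\Delta$-almost fair shares satisfy $np_i\chi_i\ge\psi_i$. For any cell, Lemma 3 therefore gives
$$B^*_\Delta\ge\frac Z{16Jn},\qquad\text{where } Z=\sum_i\psi_i\ell_i. \tag{4}$$

Fix a typical cell, and let $E$ be the event $Z\ge\varepsilon\Lambda/32$. We bound $\mathbb P(E)$ from below by a change of measure. Under $\widetilde{\mathbb P}$, the phases of the flows in this cell remain independent. Each equals $7$ with probability $1/(8\Delta^3)$, equals $3$ with probability $\frac14-1/(8\Delta^3)$, and takes each other value with probability $\frac18$. Then
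$$\widetilde{\mathbb E}\,\psi_i=\frac{\varepsilon}{4\Delta^2}\ge\frac\varepsilon{16},\qquad\widetilde{\mathbb E}\,\psi_i^2\le1 .$$
Under $\widetilde{\mathbb P}$, the sum $Z$ has mean at least $\varepsilon\Lambda/16$ and variance at most $\Lambda$. Since $\varepsilon^2\Lambda\ge(\ln\nu)/76$, Chebyshev's inequality gives $\widetilde{\mathbb P}(E)\ge1-1024/(\varepsilon^2\Lambda)\ge\frac12$.

The likelihood ratio of one phase has second moment $1+\frac14(1-\Delta^{-3})^2\le1+\frac94\varepsilon^2$ under $\mathbb P$. At most $2M$ phases are changed, so Cauchy–Schwarz gives
$$\tfrac14\le\widetilde{\mathbb P}(E)^2\le\mathbb P(E)\,e^{9\varepsilon^2M/2}\le\mathbb P(E)\,\nu^{1/4}.$$

Given the offsets, the events $E$ for different cells are independent. The probability that none occurs in a typical cell is at most $\exp(-J\nu^{-1/4}/8)\le\frac12$. If one occurs, then $Z\ge\varepsilon M/128$, and (4) gives $B^*_\Delta\ge\varepsilon/(2048J^2)$. This has overall probability at least $1/4$, so $\mathbb E\,B^*_\Delta=\Omega(\varepsilon(\ln\nu/\nu)^2)$.

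### B.3 The remaining range

If $n\varepsilon^2<\nu_0$, the claimed order is $1/\sqrt n$, and Lemma 1 gives the upper bound.

For the lower bound, note that $B^*_\Delta$ is nonincreasing in $\Delta$. If $n\ge\nu_0$, increase $\varepsilon$ to $\sqrt{\nu_0/n}$ and apply Section B.2. For each of the finitely many $n<\nu_0$, it is enough to show $\mathbb E\,B^*_2>0$. The offsets are almost surely distinct, so no slope changes cancel, and $\sigma(p)>0$ for all positive shares. The $2$-almost fair shares form a compact set and $\sigma$ is continuous, so $B^*_2>0$ almost surely. ∎

## Appendix C: Proof of Lemma 7

Let $f_l=\frac45\max_jg(j)/x_{l+j}$. The probe term $j=0$ equals $1/x_l$, so we can write $f_l=1/x_l+e_l$ with $e_l\ge0$. We must show $\sum_lv_lf_l\le1-N/64$.

**Probe measurements.** We have the identities
$$\frac1{x_l}=1-\frac{y_l}4+\frac{y_l^2}{16x_l},\qquad\sum_lv_ly_l=\frac N2 .$$
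Since $v_{l-1}\le1-v_l$, we have $x_l\ge(3+2v_l)/4$, and so $v_l/x_l\le4/5$. Therefore
$$\sum_l\frac{v_l}{x_l}\le1-\frac N8+\frac N{20}=1-\frac{3N}{40}. \tag{5}$$

**Other measurements.** All $x_l$ lie in $[\frac34,\frac54]$. The drain term is at most $\frac35\cdot\frac43=\frac45\le1/x_l$, so only a cruise term can make $e_l$ positive.

Order the eight indices by increasing $y$, breaking ties arbitrarily. If $e_l>0$, let the *witness* of $l$ be the first index $j$ outside $\{l,l+1\}$. Then
$$e_l=\frac4{5x_j}-\frac1{x_l}>0,$$
so $y_j<y_l$. The only index that can precede $j$ is thus $l+1$. Every witness is first or second in the order, and the number $d$ of distinct witnesses is at most two. If $d=0$, then (5) proves the lemma.

Let $j$ be the witness of $l$, and put $z=-y_j$. The condition $e_l>0$ is equivalent to
$$4y_l+5z>4, \tag{6}$$
and so $z>0$. Since $j-1\ne l$, we also have $y_l+z\le v_l+v_{j-1}\le1$. Hence
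$$e_l\le\frac{16}{5(4-z)}-\frac4{5-z}=\frac{4z}{5(4-z)(5-z)}\le\frac z{15}.$$
The indices with witness $j$ have total mass at most $1-v_{j-1}\le1-z$. Together they contribute at most $z(1-z)/15\le1/60$ to $\sum_lv_le_l$. Thus $\sum_lv_le_l\le d/60$.

Now take the witness with the smallest $z$, and an index $l$ that it witnesses. Since $y_l>-z$, the index $l$ is not itself a witness. So $N\ge y_l^2+dz^2$. By (6) and Cauchy–Schwarz,
$$16<(4y_l+5z)^2\le(16+25/d)\,N .$$
This gives $d\le(16d+25)N/16\le57N/16$, and hence $\sum_lv_le_l\le57N/960$. Adding (5) finishes the proof, because $\frac3{40}-\frac{57}{960}=\frac1{64}$. ∎

## Appendix D: Proof of Theorem 6

Let $L=\ln\frac54$, so $L>\frac29$. Put $\lambda_k=\ln(5/(4S_k))$ and $N_k=\|y_k\|^2$. Within a single cycle we drop the index $k$.

**Step 1: Fluctuation lowers the sum of the estimates.** An interval of length one contains each residue modulo $1$ exactly once. Together with $a\le1/(Sx)$, this gives
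$$m_i\le\frac1S\int_{\theta_i}^{\theta_i+1}\max_{j\in\mathbb Z_8}\frac{g(j)}{x(t+j)}\,dt .$$
Multiply by $r_i$ and sum. Then apply Lemma 7 to $v_l=U_p(u+l)$ for each $u\in[0,1)$, and integrate over $u$:
$$S_{k+1}\le\int_{\mathbb T}U_p(t)\max_j\frac{g(j)}{x(t+j)}\,dt\le\frac54\Big(1-\frac{N_k}{64}\Big).$$
Therefore
$$\lambda_{k+1}\ge N_k/64. \tag{7}$$

In the other direction, take $s=\theta_i$ in (1) and use $x\le\frac54$. This gives $m_i\ge\min\{\frac54,1/S_k\}$, so $S_{k+1}\ge\min\{\frac54S_k,1\}$. From any positive start, then, $S_k$ enters $[1,\frac54]$ in finitely many cycles and stays there. Under the hypothesis of the theorem, $0\le\lambda_k\le L$ for all $k$.

**Step 2: Balanced shares nearly avoid the penalty.** Fix any shares $w$ and write $\eta=\eta(w)$. Let
$$b(t)=\ln\big(\tfrac54a(t)\big)=\min\{L,\ \lambda-\ln x(t)\}.$$
Taking $s=\theta_i$ in (1) and applying Jensen's inequality gives $\ln m_i\ge\int_{\theta_i}^{\theta_i+1}b$. Since $U_w-\frac18$ has integral zero,
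$$\sum_iw_i\ln m_i\ge\int_{\mathbb T}U_wb=\frac18\int_{\mathbb T}b+\int_{\mathbb T}\big(U_w-\tfrac18\big)(b-\lambda).$$
Because $\lambda\le L$, we have $|b-\lambda|\le|\ln x|\le|y|/3$. The last integral is therefore at least $-\eta\sqrt N/3$.

To bound $\int_{\mathbb T}b$, let $z=\max\{-y,0\}\in[0,1]$. From $\ln x\le y/4$,
$$b\ge\lambda-\frac y4-\Big(\lambda-L+\frac z4\Big)_+ .$$
The positive part is convex in $\lambda\in[0,L]$, so
$$\Big(\lambda-L+\frac z4\Big)_+\le\Big(\frac z4-L\Big)_++\frac{\lambda z}{4L}\le\frac{z^2}{36}+\frac{9\lambda z}8 .$$
The second inequality uses $L>\frac29$ and $\frac{z^2}{36}-\frac z4+\frac29=\frac{(1-z)(8-z)}{36}\ge0$. Now $\int_{\mathbb T}y=0$, $\int_{\mathbb T}z^2\le N$, and $\int_{\mathbb T}z\le\int_{\mathbb T}U_p=1$. Combining these bounds,
$$\sum_iw_i\ln m_i\ge\frac{55}{64}\lambda_k-\frac{N_k}{288}-\frac{\eta\sqrt{N_k}}3 . \tag{8}$$

**Step 3: A potential function.** Define
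$$\Phi_k=\sum_iw_i\ln\frac{w_i}{p_i^k}+\frac9{64}\lambda_k\ \ge0 .$$
The update gives $\ln(p_i^{k+1}/p_i^k)=\ln m_i+\lambda_{k+1}-\lambda_k$. By (8),
$$\Phi_k-\Phi_{k+1}\ge\frac{55}{64}\lambda_{k+1}-\frac{N_k}{288}-\frac{\eta\sqrt{N_k}}3 . \tag{9}$$
Apply (7), and use $\frac{55}{4096}-\frac1{288}\ge\frac1{102}$ and $\frac13\eta\sqrt{N_k}\le\frac{N_k}{204}+\frac{17}3\eta^2$. We obtain
$$\Phi_k-\Phi_{k+1}\ge\frac{N_k}{204}-\frac{17}3\eta^2 .$$
Summing over $k$ gives, for every choice of probe times and every $w$,
$$\frac1T\sum_{k<T}N_k\le\big(34\,\eta(w)\big)^2+\frac{204\,\Phi_0}T. \tag{10}$$

**Step 4: Choosing $w$.** Take $w$ from Lemma 2 with $\varepsilon=1$. Then $\mathbb E\,\eta^2=O(1/n^2)$, and
$$\Phi_0\le\ln(2\Delta_0)+\tfrac9{64}L\le1+\ln\Delta_0 .$$
Now (10) and Lemma 1 give (2).

Summing (9), and using (10) and $\lambda_0\le L$, shows that the expected average of $\lambda_k$ obeys the same bound. So does that of $\frac54-S_k\le\frac54\lambda_k$.

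The link is underutilized at time $t$ only if $\lambda-\ln x(t)>L$. This requires $\lambda>\frac19$ or $|y(t)|>\frac13$. The underutilized fraction of cycle $k$ is therefore at most $9\lambda_k+\frac98N_k$, and its expected average obeys the same bound too.

Finally, suppose all initial rates equal $5/(4n)$, so that $\lambda_0=0$ and $p^0_i=1/n$. Take $w$ from Lemma 2 with $\varepsilon=\min\{1,(T/n^2)^{1/4}\}$. Then
$$\Phi_0\le\sum_iw_i(nw_i-1)=\frac1n\sum_i(nw_i-1)^2\le\varepsilon^2 .$$
The right side of (10) has expectation
$$O\Big(\frac1{n^2\varepsilon^2}+\frac{\varepsilon^2}T\Big)=O\Big(\frac1{n^2}+\frac1{n\sqrt T}\Big),$$
which is the last claim. ∎
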